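# Tight Complexity Bounds for Minimax Optimization without Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-concavity is the classical hypothesis of the minimax theorem. The complexity theory of nonconvex minimax optimization, however, rests on concavity or on substitutes such as the Polyak–Łojasiewicz (PL) condition. This paper treats $\ell$-smooth objectives that are nonconvex in $x$ and only quasi-concave in $y$, with dual maximizers in a ball of radius $D$. We prove two results.

1. If the inner problem has no plateaus, a normalized version of Smoothed-AGDA finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations, with no condition number. This rate is optimal among deterministic methods for stationarity of the primal function.
2. In general, finding an $\epsilon$-stationary point of the objective takes $2^{\Theta(\ell D/\epsilon)}$ queries. The upper bound is dimension-free. The lower bound holds for all randomized algorithms, even when they start at a global minimizer of the primal function.

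## 1 Introduction

Generative adversarial networks, adversarial training and robust learning lead to problems of the form
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y),\tag{1}$$
with $f$ smooth and nonconvex in $x$. Stationary points can be found with polynomially many gradients when $f$ is concave in $y$ [Lin et al., 2020]. Without any structure, exponentially many are needed [Bernasconi et al., 2026].

Yang et al. [2022] showed that concavity can be traded for the PL condition. Their Smoothed-AGDA takes $O(\kappa\epsilon^{-2})$ steps, where $\kappa$ is the condition number, and Pan and Li [2026] proved this optimal for the primal function. But PL forces the gradient to be large wherever the value is poor. It therefore fails for a Gaussian kernel, and for a sigmoid applied to a coercive concave score.

Both of these functions are quasi-concave, and quasi-concavity is all that the minimax theorem requires [Sion, 1958]. This raises the question: *is the hypothesis of the minimax theorem enough to make nonconvex minimax optimization tractable, and at what cost?*

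| Condition on $f(x,\cdot)$ | Stationarity of $f$ | Stationarity of $\Phi=\max_y f$ | Source |
|---|---|---|---|
| Concave, bounded domain | $\Theta(\epsilon^{-5/2})$ | $\Theta(\epsilon^{-3})$ | Pan et al. [2026] |
| PL | $O(\kappa\epsilon^{-2})$ | $\Theta(\kappa\epsilon^{-2})$ | Yang et al. [2022], Pan and Li [2026] |
| **Quasi-concave, no plateaus** | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ | Theorems 1 and 2 |
| **Quasi-concave** | $2^{\Theta(\ell D/\epsilon)}$ | — | Theorems 3 and 4 |

*Table 1: Deterministic oracle complexities. The last row also holds for randomized algorithms.*

### 1.1 Contributions

**Without plateaus.** Suppose that every stationary point of $f(x,\cdot)$ is a maximizer. We impose no quantitative version of this property. Normalized Smoothed-AGDA achieves both notions of stationarity in $O(\ell^3D^2\Delta\epsilon^{-4})$ iterations, where $\Delta$ is the initial primal gap. For $\Phi$, we prove a lower bound that matches in all four parameters.

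**With plateaus.** We give a recursive algorithm that uses $2^{O(\ell D/\epsilon)}\,\tilde O(1+\ell\Delta\epsilon^{-2})$ queries in any dimension. We prove that $2^{\Omega(\ell D/\epsilon)}$ queries are necessary, already for $d_2=O(\ell D/\epsilon)$ and $\Delta=0$.

**The role of adaptivity.** Yang et al. [2022] asked how to design adaptive methods without strong concavity. Here normalization gives an exponential speedup: even without plateaus, every deterministic method whose updates are continuous in the oracle answers needs $2^{\Omega(\ell D/\epsilon)}$ queries.

### 1.2 Related Work

**Nonconvex-concave and nonconvex-PL problems.** Smoothed gradient descent ascent is due to Zhang et al. [2020]. The PL setting was studied by Nouiehed et al. [2019] and Yang et al. [2022]. Our algorithms use the same proximal auxiliary problem as the smoothed methods. Tight lower bounds for concave duals appear in Wu et al. [2026] and Pan et al. [2026].

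**Quasi-convex minimization.** Normalized gradient steps were analyzed by Nesterov [1984], Kiwiel [2001] and Hazan et al. [2015]. We use their margin argument, which parallels the perceptron bound of Novikoff [1962].

**Lower bounds.** Daskalakis et al. [2021] proved hardness under coupled constraints. For product constraints, Bernasconi and Castiglioni [2026] proved PPAD-hardness. Bernasconi et al. [2026] then proved a $2^{d^{\Omega(1)}}$ query bound on the cube at accuracy $1/\mathrm{poly}(d)$. The product-constraint results concern general nonconcave objectives. Our instances are unconstrained and quasi-concave, and the exponent is tight. We use the zero-chain method [Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon et al., 2020]. Theorem 2 inserts dual chains into a primal chain, as in Li et al. [2021] and Pan and Li [2026].

## 2 Preliminaries

**Notations.** Norms are Euclidean. Let $Y=\{y:\|y\|\le D\}$, and let $\Pi$ be the projection onto $Y$. We write $\operatorname{unit}(g)=g/\|g\|$, with $\operatorname{unit}(0)=0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

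**Assumption 1 (Smoothness).** $\nabla f$ is $\ell$-Lipschitz.

**Assumption 2 (Quasi-concavity in $y$).** For every $x$, the function $f(x,\cdot)$ has convex superlevel sets and has a global maximizer in $Y$. Moreover, $\Phi(x_0)-\Phi^*\le\Delta$, where $\Phi(x)=\max_yf(x,y)$ and $\Phi^*=\inf\Phi$.

**Assumption 3 (No plateaus).** If $\nabla_yf(x,y)=0$, then $f(x,y)=\Phi(x)$.

Define
$$\hat f(x,y;z)=f(x,y)+\ell\|x-z\|^2,\qquad \Psi(y;z)=\min_x\hat f(x,y;z),\qquad P(z)=\min_x\{\Phi(x)+\ell\|x-z\|^2\}.$$
Denote the two minimizers by $x(y,z)$ and $x(z)$. Since $\Phi$ may be nonsmooth, we measure its stationarity through the Moreau envelope $P$, whose gradient is $2\ell(z-x(z))$.

**Definition 1 (Stationarity measures).** A pair $(x,y)$ is an $\epsilon$-stationary point of $f$ if $\|\nabla f(x,y)\|\le\epsilon$. A point $x$ is an $\epsilon$-stationary point of $\Phi$ if $\|\nabla P(x)\|\le\epsilon$.

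A query returns $f$ and $\nabla f$ at any chosen point.

**Proposition 1.** Under Assumptions 1 and 2, for every $z$ there is $y(z)\in Y$ with $\Psi(y(z);z)=P(z)$. Consequently,
$$f(x,y(z))\ge P(z)-\ell\|x-z\|^2\quad\text{for all }x.\tag{2}$$

**Units.** Working *in units of $r$* means replacing $f$ by $f(r\,\cdot)/(\ell r^2)$. The parameters $(\ell,D,\Delta)$ become $(1,R,N)$, with $R=D/r$ and $N=\Delta/(\ell r^2)$. Gradients are divided by $\ell r$.

## 3 Normalized Smoothed-AGDA

Algorithm 1 normalizes the steps of both the dual variable and the proximal center. It has one loop, and moves the center once every $H$ iterations.

> **Algorithm 1: Normalized Smoothed-AGDA**
>
> Input: $x_0$, step length $r$, integers $H$ and $k_0$. Set $y_0=0$ and $z=x_0$.
>
> For $t=0,\dots,6k_0^2H-1$:
> 1. $x_{t+1}=x_t-\frac1{3\ell}\nabla_x\hat f(x_t,y_t;z)$.
> 2. $y_{t+1}=\Pi\big(y_t+r\operatorname{unit}(\nabla_yf(x_{t+1},y_t))\big)$.
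> 3. If $H$ divides $t+1$, let $(\hat x,\hat y)$ maximize $\hat f(\cdot,\cdot;z)$ among the last $H$ pairs $(x_{s+1},y_s)$. Record it with score $\|\hat x-z\|$, and set $z\leftarrow z+r\operatorname{unit}(\hat x-z)$.
>
> Output: the record of least score, excluding the first $k_0$ records.

**Theorem 1.** Suppose Assumptions 1–3 hold. Take $r=\epsilon/(160\ell)$, $H=\lfloor4R^2\rfloor+1$ and $k_0=\lceil\sqrt N\rceil+1$. Then Algorithm 1 outputs an $\epsilon$-stationary point of both $f$ and $\Phi$, and its number of queries is
$$O\Big(\big(1+\tfrac{\ell^2D^2}{\epsilon^2}\big)\big(1+\tfrac{\ell\Delta}{\epsilon^2}\big)\Big).$$

**Theorem 2.** Let $\epsilon\le c\min\{\ell D,\sqrt{\ell\Delta}\}$. In sufficiently high dimension, every deterministic algorithm needs $\Omega(\ell^3D^2\Delta\epsilon^{-4})$ queries to find an $\epsilon$-stationary point of $\Phi$ under Assumptions 1–3.

**Remark 1.** PL implies Assumption 3. So for objectives that are both PL and quasi-concave, the complexity stays bounded as $\kappa\to\infty$ with $D$ fixed.

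## 4 Recursive Smoothed Ascent

On a plateau, $\nabla_yf$ gives no direction. Algorithm 2 then descends in $x$ and asks recursively for a better dual point at the new location. The segment to that point must cross a slope, and the slope supplies a direction.

We work in units of $r=\epsilon/(20\ell)$ and round $R$ up to an integer. Put
$$\theta_k=\frac{k^2}{4R},\qquad K_k=\Big\lfloor\frac{16R^4}{k^4}\Big\rfloor+1 .$$
Suppose $y,y'\in Y$ satisfy $f(x,y)\le v-1$ and $f(x,y')\ge v$. The routine $\mathrm{Cut}(x,y,y',v)$ finds $y''\in[y,y']$ with $f(x,y'')\le v$ and $\langle\nabla_yf(x,y''),y'-y\rangle>0$. It returns $\operatorname{unit}(\nabla_yf(x,y''))$.

> **Algorithm 2: Recursive Smoothed Ascent**
>
> Start with center $z=x_0$ and level $V=f(x_0,0)+R^2/2-1$. Run rounds, and decrease $V$ by one after each.
>
> **Round.** Set $y=0$ and repeat $K_1$ times:
> 1. Run gradient descent from $z$ to find $x$ with $\|\nabla_x\hat f(x,y;z)\|\le1/2$.
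> 2. If $\hat f(x,y;z)>V-3$: halt with output $(x,y)$ when $\|x-z\|\le9$, and otherwise end the round with new center $x$.
> 3. Let $y'=\mathrm{Raise}(1,x)$ and $g=\mathrm{Cut}(x,y,y',V-2-\|x-z\|^2)$. Set $y\leftarrow\Pi(y+\theta_1g)$.
>
> If this loop finishes, end the round with the same center.
>
> **Raise$(k,\bar x)$.** Set $y=0$ and repeat $K_k$ times:
> 1. If $f(\bar x,y)\ge V-2k^2$, return $y$. Otherwise, if $k=R$, leave the loop.
> 2. From $x=\bar x$, take $k+1$ steps $x\leftarrow x-\operatorname{unit}(\nabla_xf(x,y))$. Stop early if $\|\nabla_xf(x,y)\|\le5$ before some step.
> 3. After an early stop, halt with output $(x,y)$ if $\|\nabla_yf(x,y)\|\le5$, and otherwise let $g=\operatorname{unit}(\nabla_yf(x,y))$.
> 4. With no early stop, let $y'=\mathrm{Raise}(k+1,x)$ and $g=\mathrm{Cut}(x,y,y',V-2(k+1)^2)$.
> 5. Set $y\leftarrow\Pi(y+\theta_kg)$.
>
> If this loop ends without returning, abandon all pending calls and end the round with new center $\bar x$.

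**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 outputs an $\epsilon$-stationary point of $f$. Its number of queries is at most
$$2^{C(1+\ell D/\epsilon)}\Big(1+\frac{\ell\Delta}{\epsilon^2}\Big)\log\Big(2+\frac{\ell\Delta}{\epsilon^2}\Big).$$

Our main result is that the order of this exponent cannot be improved.

**Theorem 4.** Let $\ell D/\epsilon\ge C$. There is a distribution over functions satisfying Assumptions 1 and 2, with
$$d_1=O\big((\ell D/\epsilon)^2\big),\qquad d_2=O(\ell D/\epsilon),\qquad\Delta=0,$$
on which every randomized algorithm making at most $2^{c\ell D/\epsilon}$ queries outputs an $\epsilon$-stationary point of $f$ with probability at most $1/10$.

**Corollary 1.** Let $\Delta>0$ and $\ell D/\epsilon\ge C$. Under Assumptions 1–3, finding an $\epsilon$-stationary point of $f$ still requires $2^{\Omega(\ell D/\epsilon)}$ queries in each of the following cases.

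- **a)** Values and gradients carry independent Gaussian noise of any fixed positive variance, and the algorithm must succeed with probability $1/2$.
- **b)** The algorithm is deterministic, and its queries and output are continuous functions of the earlier answers.

**Remark 2.** Part b) covers GDA, AGDA, Smoothed-AGDA and extragradient, with any prescribed stepsizes.

**Remark 3.** Under PL, a stationary point of $\Phi$ converts to one of $f$ in $\tilde O(\kappa)$ steps [Yang et al., 2022]. Under quasi-concavity, the conversion is exponentially expensive even from an exact minimizer of $\Phi$.

**Remark 4.** The hard instance is a binary tree of valleys of depth $\Theta(\ell D/\epsilon)$. The minimizer slides down a valley, and the maximizer fills it from the deep end. The direction that fills the next stretch is visible only at that end. A right branch is revealed only after its left sibling is full, so the whole tree must be traversed.

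## 5 Conclusion

Quasi-concavity gives dimension-free complexity, but of order $2^{\Theta(\ell D/\epsilon)}$. Without plateaus and with exact gradients, normalization reduces this to $O(\epsilon^{-4})$. Two questions remain open: (a) the optimal polynomial rate for stationarity of $f$ under Assumption 3, since Theorem 2 concerns only $\Phi$; (b) whether Theorem 4 persists when $f$ is also quasi-convex in $x$.

# Appendix

## A Useful Lemmas

In Appendix A and in the proofs of Theorems 1 and 3, we work in units where $\ell=1$ and $Y$ has radius $R$. Then $\hat f$ is $1$-strongly convex and $3$-smooth in $x$.

**Proof of Proposition 1.** Sion's theorem states that $\inf_x\max_y=\max_y\inf_x$ for a continuous function that is quasi-convex in $x$ on a convex set and quasi-concave in $y$ on a compact convex set. Apply it to $\hat f$ on $\mathbb R^{d_1}\times Y$. ∎

**Lemma 1.** Let $e(y,z)=\sqrt{P(z)-\Psi(y;z)}$.

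- **a)** $x(y,z)$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $z$. The map $x(z)$ is $2$-Lipschitz.
- **b)** $\|\nabla_yf(x(y,z),y)\|\le2e(y,z)$, and $e$ is $1$-Lipschitz in $y$.
- **c)** $\|x(y,z)-x(z)\|\le\sqrt2\,e(y,z)$.
- **d)** $P(z+h)\le P(z)-2\langle x(z)-z,h\rangle+\|h\|^2$ and $\|x(z)-z\|^2\le P(z)-\Phi^*$. In particular, $\sqrt{P-\Phi^*}$ is $1$-Lipschitz.

*Proof.* Part a) follows from strong convexity.

By a), $\nabla_y\Psi=\nabla_yf(x(y,z),y)$ is $2$-Lipschitz in $y$. Since $\Psi\le P$, we get $\|\nabla_y\Psi\|\le2e$. Hence $e(y+h,z)^2\le(e(y,z)+\|h\|)^2$, which proves b).

For c), note that $\frac12\|x(y,z)-x(z)\|^2\le\hat f(x(z),y;z)-\Psi(y;z)\le e^2$.

For d), use $x(z)$ as a candidate in the definition of $P(z+h)$, and use $\Phi(x(z))\ge\Phi^*$. ∎

We use two standard facts. First, quasi-concavity gives
$$f(x,y')\ge f(x,y)\ \Longrightarrow\ \langle\nabla_yf(x,y),y'-y\rangle\ge0.\tag{3}$$
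Second, for $\|g\|=1$, $\theta>0$ and $y^*\in Y$,
$$\langle g,y^*-y\rangle\ge\theta\ \Longrightarrow\ \|\Pi(y+\theta g)-y^*\|^2\le\|y-y^*\|^2-\theta^2.\tag{4}$$

The lower bounds use two building blocks. The *step* $W$ equals $0$ on $(-\infty,0]$, equals $3t^2-2t^3$ on $[0,1]$, and equals $1$ on $[1,\infty)$. The *soft maximum* is
$$\operatorname{smax}_\alpha(h)=\max\Big\{\langle p,h\rangle-\tfrac\alpha2\|p\|^2:\ p\ge0,\ \textstyle\sum_ip_i=1\Big\}.$$
It is convex, nondecreasing and $\alpha^{-1}$-smooth, and it lies in $[\max h-\alpha/2,\max h]$. Its gradient is the optimal $p$. An argument with $h_i\le\max h-\alpha$ has weight $p_i=0$ and can be deleted.

## B Proofs for Normalized Smoothed-AGDA

### Proof of Theorem 1

**Tracking.** Let $\delta_t=\|x_t-x(y_t,z)\|$, where $z$ is the current center. The $x$-step contracts this distance by $2/3$, and $y$ and $z$ each move by at most $1$. By Lemma 1,
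$$\delta_{t+1}\le\tfrac23\delta_t+3,\qquad \delta_0\le\sqrt N+\sqrt2R\le k_0H.$$
So $\delta_t\le10$ for $t\ge k_0H$. For such $t$,
$$\|x_{t+1}-x(y_t,z)\|\le\tfrac{20}3,\qquad\hat f(x_{t+1},y_t;z)\le\Psi(y_t;z)+67.\tag{5}$$

**One period.** Fix a period of $H$ iterations after the first $k_0$ periods. Let $g=\operatorname{unit}(\nabla_yf(x_{t+1},y_t))$. If $e(y_t,z)\ge10$, then Lemma 1 b) and (5) give
$$\hat f(x_{t+1},y(z)-g;z)\ge P(z)-1>P(z)-33\ge\hat f(x_{t+1},y_t;z).$$
Thus $y_t$ is not a maximizer, and Assumption 3 gives $\|g\|=1$. By (3), $\langle g,y(z)-y_t\rangle\ge1$.

By (4), this cannot happen $H>4R^2$ times in a row. So some step has $e(y_t,z)<10$. The recorded pair then has $\hat f>P(z)-100$, and (5) gives $e(\hat y,z)<13$. By Lemma 1,
$$\|\hat x-x(z)\|\le26,\qquad\|\nabla_yf(\hat x,\hat y)\|\le33.$$

**Putting pieces together.** If the score exceeds $27$, Lemma 1 d) shows that the center update lowers $P$ by more than $2(27-26)-1=1$. After $k_0$ periods, $P(z)-\Phi^*\le(\sqrt N+k_0)^2\le4k_0^2$. At least $5k_0^2$ periods remain, so the output has score at most $27$. Therefore
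$$\|\nabla_xf(\hat x,\hat y)\|\le20+54,\qquad\|\nabla P(\hat x)\|\le2\big(\|\hat x-x(z)\|+\|x(z)-x(\hat x)\|\big)\le160 .$$
Both measures are at most $160$, which is $\epsilon$ in the original units. ∎

### Proof of Theorem 2

**Dual chain.** For $y\in\mathbb R^m$, put
$$q(y)=\sum_j(3-y_j)_+^2,\qquad p(y)=2-\frac{\sqrt{1+q(y)}-1}{10\sqrt m},$$
$$g(y)=-\operatorname{smax}_{1/(2m)}\big(-y_1-\tfrac1m,\dots,-y_m-\tfrac mm,\,-p(y)\big).$$
The function $g$ is concave, $C$-Lipschitz and $Cm$-smooth. We have $g\le p+\frac1{4m}$, with equality when $q\le1$. Hence $g$ is maximized at $(3,\dots,3)$, and $h=1-W(q)$ is a nondecreasing function of $g$.

If $\min_jy_j\le0$, then $h$ vanishes near $y$ and $p(y)\ge1.7+\min_jy_j$, so the last argument has zero weight. Among the coordinates equal to zero, only the first can have positive weight.

**Primal chain.** For $x\in\mathbb R^M$, use the convention $x_0=5$ and define
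$$F(x)=\sum_{i=1}^M\Big[(-1-x_i)_+^2-W(x_{i-1}-4)\,W\big(\tfrac{x_i-1}8\big)\Big],\qquad\Theta_i(x)=1-W\Big(\sum_{1\le j<i}(7-x_j)_+^2\Big).$$
Let $b(t)=W(t+4)W(\frac{3-t}6)$ and $b_0(t)=W(5+t)W(5-t)$. For $y=(y^1,\dots,y^M)$ and a small constant $\eta>0$, set
$$f(x,y)=F(x)+\eta\sum_{i=1}^M\Theta_i(x)\Big[b(x_i)h(y^i)+\frac{b_0(x_i)}m\arctan\big(g(y^i)-\max g\big)\Big].$$

The $i$-th summand vanishes unless $|x_i|<5$ and $x_j>6$ for all $1\le j<i$. So the summands have disjoint supports, and $f$ is $C$-smooth.

For fixed $x$, the function $f(x,\cdot)$ is either constant, or an increasing function of one $g(y^i)$ whose gradient is a positive multiple of $\nabla g$. Thus Assumptions 2 and 3 hold with radius $3\sqrt m$. The primal function $\Phi=F+\eta\sum_i\Theta_i\,b(x_i)$ is $C$-smooth and has gap at most $M+1$ at the origin.

**Large gradient.** Suppose $x_M=0$, and let $i\ge1$ be the first index with $x_i<7$. Then $\Theta_i=W(x_{i-1}-4)=1$. The derivative $\partial_i\Phi$ is at most

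- $-2+C\eta$ if $x_i\le-2$;
- $-c\eta$ if $|x_i|\le2$;
- $-c+C\eta$ if $2\le x_i<7$.

So $\|\nabla\Phi(x)\|\ge c$ once $\eta$ is fixed small enough. Since $\nabla P(z)=\nabla\Phi(x(z))$ and $\Phi$ is $C$-smooth, we have $\|\nabla\Phi\|\le C\|\nabla P\|$. Hence $\|\nabla P(x)\|\ge c$.

**Zero-chain.** Order the coordinates as $y^1_1,\dots,y^1_m,x_1,y^2_1,\dots,x_M$. If all coordinates after position $k$ vanish, then so do all partial derivatives after position $k+1$. A zero-respecting method, meaning one that uses only coordinates seen in earlier gradients, therefore keeps $x_M=0$ for $Mm$ queries.

Now take any deterministic method and any finite horizon. There are matrices $U,V$ with orthonormal columns such that, on $f(U^\top x,V^\top y)$, the projected queries are zero-respecting [Pan and Li, 2026, Lemma 2.2]. This embedding preserves our assumptions and $\|\nabla P\|$.

Finally, scale lengths by $r=C\epsilon/\ell$ and values by $c\ell r^2$. Taking $m=\Theta(D^2/r^2)$ and $M=\Theta(\Delta/(\ell r^2))$ proves the theorem. ∎

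## C Proofs for Recursive Smoothed Ascent

**Lemma 2.**

- **a)** Cut can be implemented with $O(R^2)$ queries.
- **b)** Let $y'',y^*\in Y$ and $1\le k\le R$. Suppose $f(x,y^*)\ge f(x,y'')+k^2$ and $g=\operatorname{unit}(\nabla_yf(x,y''))\ne0$. Then $\langle g,y^*-y''\rangle\ge\theta_k$. If $y''$ was found by $\mathrm{Cut}(x,y,y',v)$, then also $\langle g,y^*-y\rangle\ge\theta_k$.

*Proof.* a) The segment has length at most $2R$. By the time $f$ first reaches $v$ along it, the slope has been at least $1/(2R)$ somewhere. On a grid of spacing $1/(4R)$, the preceding grid point has positive slope and value at most $v$.

b) Since $f(x,\cdot)$ has a maximizer in $Y$, its gradient has norm at most $3R$ on $2Y$. Hence $f(x,y^*-\theta_kg)\ge f(x,y'')$, and (3) gives the first claim. The second follows from $\langle g,y''-y\rangle\ge0$. ∎

**Lemma 3.** Every call to Cut inside Raise meets its precondition. If $\mathrm{Raise}(k,\bar x)$ ends the round with center $\bar x$, then $P(\bar x)<V$.

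*Proof.* Each descent step lowers $f$ by more than $4$. After $k+1$ steps,
$$f(x,y)<V-2k^2-4(k+1)\le V-2(k+1)^2-1.$$
Together with the return condition of Raise, this proves the first claim.

Suppose $P(\bar x)\ge V$. If $k=R$, then $f(\bar x,0)\ge\Phi(\bar x)-R^2/2\ge V-2R^2$, so the call returns at once. If $k<R$, let $y^*=y(\bar x)$ and apply (2).

- After an early stop, $\|x-\bar x\|\le k$. So $f(x,y^*)\ge V-k^2$, while $f(x,y)<V-2k^2$.
- Otherwise $f(x,y^*)\ge V-(k+1)^2$, while the point found by Cut has value at most $V-2(k+1)^2$.

In both cases Lemma 2 gives $\langle g,y^*-y\rangle\ge\theta_k$. By (4), at most $R^2/\theta_k^2<K_k$ updates can occur. So the loop cannot finish. ∎

### Proof of Theorem 3

We show that every round starts with $P(z)\le V+1$. This holds initially, because $P(x_0)\le\Phi(x_0)\le f(x_0,0)+R^2/2$. It remains to check that each new center has $P\le V$. Lemma 3 covers rounds ended by Raise.

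Suppose the test in step 2 of Round succeeds. Then $\Psi(y;z)>V-3-\frac18$, so $e(y,z)^2<5$. Lemma 1 gives $\|x-x(z)\|<4$ and $\|\nabla_yf(x,y)\|<5$.

- If $\|x-z\|\le9$, then $\|\nabla_xf(x,y)\|\le18.5$, so the output has $\|\nabla f\|\le20$.
- Otherwise $\|x(z)-z\|>5$, and $P(x)\le P(z)-\|x(z)-z\|^2+\|x(z)-x\|^2<V$.

Suppose instead that the test fails $K_1$ times and $P(z)\ge V$. In step 3, put $v=V-2-\|x-z\|^2$. Then $f(x,y)\le v-1$ and $f(x,y')\ge v$, and (2) gives $f(x,y(z))\ge v+2$. By Lemma 2 and (4), fewer than $K_1$ updates can occur, a contradiction.

Since $P\ge\Phi^*$, there are at most $N+R^2/2+1$ rounds. Every possible output has $\|\nabla f\|\le20$, which is $\epsilon$ in the original units.

We now count queries. Since $K_k\le17R^4/k^4$, one call to $\mathrm{Raise}(1,\cdot)$ costs at most
$$CR^3\prod_{k=1}^R\frac{17R^4}{k^4}\le CR^3\,(17\mathrm e^4)^R.$$
By Lemma 1, gradient descent in step 1 of Round starts within $C(\sqrt N+R)$ of its target. It therefore costs $O(\log(2+N+R))$ queries. Multiplying these costs by $K_1$ and by the number of rounds gives the bound. ∎

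## D Proof of the Exponential Lower Bound

### D.1 Construction

Let $n$ be large, $\gamma=1/n$ and $m=Cn$. The variables are $x=(\tau,v_1,\dots,v_n)\in\mathbb R\times(\mathbb R^{2m})^n$ and $y\in\mathbb R^{4m}$. Split $\mathbb R^{2m}$ and $\mathbb R^{4m}$ into coordinate blocks of size $m$.

**Hidden vectors.** Each nonempty binary string $\nu$ of length at most $n$ receives two unit vectors:

- a *key* $a_\nu\in\mathbb R^{2m}$, in the block given by the last bit of $\nu$;
- a *password* $w_\nu\in\mathbb R^{4m}$, in the block given by the last bit and the parity of $|\nu|$.

All are independent and uniform on their spheres. Sibling keys are orthogonal.

The point $x$ selects a path. Let $\nu_0$ be the empty string, and let $\nu_j$ be the child of $\nu_{j-1}$ whose key is nearer to $v_j$, with ties going left. For $i\in\{0,1\}$, write $a_j^i$ and $w_j^i$ for the vectors of the child $\nu_{j-1}i$. Put $t_j=\tau-20j$.

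**A convex function of $y$.** Let $\pi_1=W(t_1-11)$, and let $\pi_j=W(t_j-11)+W(-15-t_j)$ for $2\le j\le n$. Define $u(x,y)$ as $\operatorname{smax}_{1/10}$ of
$$h^*=\tau+2\sqrt{1+\|y\|^2}-200\qquad\text{and}\qquad h_j^i=20j+9-2i-\langle w_j^i,y\rangle-300\pi_j,$$
where only the levels $j$ with $\pi_j<1$ are included.

When $\pi_j$ is close to $1$, we have $h_j^i<h^*-1$. So, for a fixed path, $u$ is $C$-Lipschitz and $C$-smooth, and it is convex in $y$. At most two levels are included, and they are consecutive, so the included passwords are orthonormal. Two properties follow directly.

- **(U1)** If $\tau\ge0$, then $u\le\tau-2$ at some $y$ of norm at most $80$, namely $40$ times the sum of the included passwords.
- **(U2)** If $\tau\ge-100$ and $\|y\|\ge400$, then only $h^*$ has positive weight.

**The landscape.** Treat $u$ as a scalar variable; it is the depth beyond which the valley is filled. Put
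$$s_j=u-20j,\qquad\rho_j=W(8.5-s_j),\qquad\varphi_j=W(3\rho_j-1),$$
$$B(v)=1-W(8\|v\|-1),\qquad\Gamma(v)=W(\|v\|/5),\qquad\lambda(s)=1-W\big(\tfrac{s-7.3}{1000}\big).$$
The bump $B$ equals $1$ for $\|v\|\le1/8$ and $0$ for $\|v\|\ge1/4$. For $j\le n$ and a small constant $\eta>0$, let
$$L_j=2\big[1-(1-\varphi_j)B(v_j-a_j^0)-B(v_j-a_j^1)\big],$$
$$G_j=(1-\rho_j)\,\Gamma(v_j-a_j^0)+\rho_j\big(\Gamma(v_j-a_j^1)+2\big)+\eta\,B\big(\tfrac{v_j-a_j^1}2\big)\lambda(s_j).$$
Thus $L_j$ is a wall with an opening at each key, and $G_j$ steers $v_j$ toward one of them. At the leaves, let $L_{n+1}=2$ and $G_{n+1}=\lambda(s_{n+1}+9)$.

With $\zeta(t)=W(t+1)W(2-t)$, define
$$S=W(\tau-u)+\sum_{j=1}^{n+1}W(t_j)L_j,\qquad E=-1-\gamma\tau+\frac\gamma{100}\sum_{j=1}^{n+1}\zeta(t_j)G_j,\qquad Q=\gamma\sqrt{1+\tau^2},$$
$$\sigma(x,u)=W(S)\,Q+(1-W(S))\,E.$$
The hard instance is
$$f(x,y)=\sigma(x,u(x,y))+\omega(x)-(\|y\|-400)_+^2,\qquad\omega(x)=\sum_j(\|v_j\|-2)_+^2.$$

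### D.2 The instance satisfies the assumptions

**Lemma 4.** Every realization of $f$ is $C$-smooth and quasi-concave in $y$, with a maximizer of norm at most $400$. All the functions $\Phi$ have a common global minimizer.

*Proof.* **Smoothness.** First fix the path. Where $S\ge1$, we have $\sigma=Q$. Where $S<1$, we have $\tau<20n+21$ and $u>\tau-1$, so $Q-E\in[1/2,C]$.

In the latter region, every level with $t_j\ge10$ has $\rho_j=0$. It contributes to $S$ a nonnegative $C$-smooth function $L_j$ of $v_j$ alone, so $\|\nabla L_j\|^2\le CL_j$. At most one level has $0<t_j<10$. Hence the first two derivatives of $S$ are bounded on $\{S<1\}$. Since $W'(1)=0$, the function $\sigma$ is $C$-smooth, with $|\partial_u\sigma|\le C$. So the fixed-path version of $f$ is $C$-smooth.

Now let $j$ be the first level at which $x$ has a tie. Then $L_j=2$ near $x$. If $t_j>1$, every competing path gives $\sigma=Q$. If $t_j<4$, the vectors of deeper levels do not enter the formulas. So $f$ agrees locally with a fixed-path version.

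**Quasi-concavity.** Both $S$ and $E$ are nonincreasing in $u$, and $Q>E$. So $\sigma$ is nonincreasing in $u$.

Let $\tau\ge-100$. By (U2), $u$ is radial and increasing outside the ball of radius $400$. By convexity, its values inside the ball are at most its boundary value. Thus $f(x,\cdot)$ is a nonincreasing function of the convex function $u(x,\cdot)$, and it has a maximizer in the ball.

Let $\tau<-100$. Then $u>\tau$, by $h^*$ if $\|y\|\ge101$ and by $h_1^0$ otherwise. So $\sigma=-1-\gamma\tau$, and the claim is immediate.

**Minimizer.** For $\tau\ge0$, (U1) gives $\Phi=Q+\omega>0$. For $\tau\le0$, the function $\Phi-\omega$ depends only on $\tau$. It is the same for every realization, because $w_1^0$ and $w_1^1$ are orthonormal. It is negative at $\tau=-101$ and tends to $+\infty$ as $\tau\to-\infty$. Take its minimizer, with all $v_j=0$. ∎

### D.3 There is no early stationary point

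List the hidden vectors in depth-first order. The list of a node $\nu$ consists of $a_\nu$, the lists of $\nu0$ and $\nu1$ if these nodes exist, and then $w_\nu$. The full list is that of node $0$ followed by that of node $1$. It has $2^{n+2}-4$ entries and ends with $w_1^1$.

At a point $(x,y)$, call a key $a_\nu$ *far* if $\|v_{|\nu|}-a_\nu\|>1/2$. Call a password $w$ *far* if $\|y\|>400$ or $|\langle w,y\rangle|<1/10$.

**Lemma 5.** If $w_1^1$ is far at $(x,y)$, then $\|\nabla f(x,y)\|>c_0\gamma$, for an absolute constant $c_0>0$.

*Proof.* We choose $\eta$ small, then $c_0$ small, and then $n$ large. Suppose $\|\nabla f\|\le c_0\gamma$.

For $\|y\|\ge400$, both parts of $\nabla_yf$ are nonpositive multiples of $y$, so they cannot cancel. In particular, $\|y\|\le401$.

If $\tau\le10$, farness of $w_1^1$ gives $u>\tau$, and then $\partial_\tau f=-\gamma$. So $\tau>10$.

If $\partial_u\sigma\ne0$, then $S<1$ and $u>\tau-1$. In that case (U1) and convexity give $\|\nabla_yu\|\ge1/481$. It follows that
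$$|\partial_u\sigma|\le Cc_0\gamma,\qquad\|\nabla_x\sigma+\nabla\omega\|\le Cc_0\gamma,\tag{6}$$
where $\nabla_x$ is taken at fixed $u$.

Put $\chi=W(S)$ and $A=W'(S)(Q-E)\ge0$. Then
$$\partial_\tau\sigma=\chi Q'+(1-\chi)\partial_\tau E+A\,\partial_\tau S.$$
Here $Q'\in[0.99\gamma,\gamma]$, $\partial_\tau E\in[-1.06\gamma,-0.94\gamma]$ and $\partial_\tau S\ge0$.

**Case 1: $\chi\ge3/4$.** Then $\partial_\tau\sigma\ge0.4\gamma$, which contradicts (6).

**Case 2: $1/4\le\chi\le3/4$.** Then $S\in[0.3,0.7]$ and $A\ge c$. The terms of $S$ have nonnegative $\tau$-derivatives and nonpositive $u$-derivatives, and they involve distinct blocks $v_j$. So their gradients cannot cancel. One of the following three parts of $S$ lies in $[0.1,0.7]$.

- The term $W(\tau-u)$. Its $\tau$-derivative is then at least $c$.
- The sum over levels with $t_j\ge10$. Each summand has the form $L_j=2W(8\|v_j-a\|-1)\le0.7$, so $\|\nabla L_j\|^2\ge cL_j$. The gradient of the sum has norm at least $c$.
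- The term $W(t_j)L_j$ with $0<t_j<10$. If $W(t_j)\le3/4$, its $\tau$-derivative is at least $c$. Otherwise $L_j\in[0.1,1]$, so $(1-\varphi_j)B(v_j-a_j^0)$ or $B(v_j-a_j^1)$ lies in $[0.5,0.95]$. Some factor then lies in $[0.5,0.98]$, which gives a derivative of size at least $c$ in $u$ or $v_j$.

Moreover, $\nabla_{v_j}\omega=0$ wherever $\nabla_{v_j}S\ne0$. Since $\nabla\sigma=A\nabla S+O(\gamma)$, this contradicts (6).

**Case 3: $\chi\le1/4$.** By (6), $A\,\partial_\tau S\ge0.4\gamma$. All contributions to $\partial_u\sigma$ have the same sign, so $AW'(\tau-u)\le Cc_0\gamma$. Hence some level has $0<t_j<1$ and $L_j>0$.

At this level, $\zeta(t_j)=1$ and $-1<s_j\le606$. By (6), $|\partial_uG_j|\le Cc_0$. We have $\lambda'\le-c$ on $[7.5,700]$, and $\partial G_j/\partial\rho_j\ge1$ for $j\le n$. This rules out each of the following:

- $j=n+1$;
- $\rho_j\in[\eta,1-\eta]$;
- $\rho_j<\eta$ together with $\|v_j-a_j^1\|\le1/4$.

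Let $a=a_j^0$ if $\rho_j<\eta$, and let $a=a_j^1$ if $\rho_j>1-\eta$. In both cases $L_j=2(1-B(v_j-a))$ locally. Since $L_j>0$, we have $\|v_j-a\|>1/8$.

Differentiate along $\operatorname{unit}(v_j-a)$. The derivatives of $S$ and $\omega$ are nonnegative. If $\|v_j-a\|\ge4$, the derivative of $\omega$ is at least $1$. Otherwise the derivative of $G_j$ is at least $c-C\eta\ge c/2$. Either way, $\sigma+\omega$ has a directional derivative of at least $c\gamma$. This contradicts (6). ∎

### D.4 A query reveals at most one vector

**Lemma 6.** For each $k\ge0$ there is a function $f^{(k+1)}$, determined by the first $k+1$ entries of the list, that equals $f$ on the open set where all entries after position $k$ are far.

*Proof.* Call the first $k$ entries *known*, entry $k+1$ *next*, and the remaining entries *late*. Fix a point at which all unknown entries are far.

Let $J$ be the largest $j\in\{1,\dots,n\}$ with $t_j>3$, or $J=0$ if there is none. Vectors at levels beyond $J+1$ do not enter the formulas.

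Suppose that, at some level $j\le J$, neither key $a_j^i$ is within $1/2$ of $v_j$. Then $S\ge2$ and $\sigma=Q$. Otherwise the keys of $\nu_1,\dots,\nu_J$ are all known. The known keys decide which alternative holds. In the second alternative they also determine $\nu:=\nu_J$, and the levels $j\le J$ use no other keys.

It remains to treat four groups of vectors, whenever they exist: the key $a_{\nu0}$, the key $a_{\nu1}$, the passwords $w_{\nu0},w_{\nu1}$, and the passwords of $\nu$ and its sibling.

**Keys.** The key $a_{\nu0}$ is known or next. Suppose $a_{\nu1}$ is late. Being far, it enters only through the product $\zeta(t_{J+1})\rho_{J+1}$. Its predecessor $w_{\nu0}$ is unknown, hence far. Where $\zeta(t_{J+1})>0$ we have $\pi_{J+1}=0$. So $s_{J+1}>8.85$, by $h_{J+1}^0$ if $\|y\|\le400$ and by $h^*$ otherwise. Thus $\rho_{J+1}=0$, and the key drops out. This remains true when late passwords are replaced by zero.

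**Passwords.** If $\|y\|>400$, passwords are irrelevant, by (U2) or because $\tau<-100$. So let $\|y\|\le400$. Multiply all late passwords by $\theta\in[0,1]$. We show that the value of $f$ has zero derivative in $\theta$. For every $\theta$, an unknown password $w_j^i$ satisfies:

- **(P1)** if $\pi_j=0$, then $s_j>8.85-2i$;
- **(P2)** if $h_j^i$ has positive weight in $u$, then $s_j<9.2-2i$.

It suffices to show that $\partial_u\sigma=0$ whenever a late password has positive weight.

*Case 1: $1\le J<n$, the password $w_{\nu1}$ is unknown, and $t_J\le5$.* Then $w_\nu$ is unknown. By (P1), $s_J>6.85>t_J$, so $W(\tau-u)=0$. If $\nu$ ends in $0$, then $s_J>8.85$ and $\varphi_J=0$. If $\nu$ ends in $1$, then $\varphi_J$ multiplies zero. Earlier levels have $\varphi_j=0$, and level $J+1$ contributes nothing to $S$ or $E$. So $\partial_u\sigma=0$.

*Case 2: $J<n$, the password $w_{\nu1}$ is unknown, and either $J=0$ or $t_J>5$.* Then $\pi_{J+1}=0$, and (P1) gives $s_{J+1}>6.85>t_{J+1}$. So $u$ affects $\sigma$ only through $\rho_{J+1}$ and $\lambda(s_{J+1})$. By (P2), unknown passwords of level $J$ have zero weight. Two possibilities remain.

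- If $w_{\nu1}$ has positive weight, then $s_{J+1}<7.2$. There both $\rho_{J+1}$ and $\lambda$ are constant.
- If $w_{\nu0}$ is unknown, then $s_{J+1}>8.85$, so $\rho_{J+1}=0$. Also $a_{\nu1}$ is far, so $\lambda$ multiplies zero.

In both, $\partial_u\sigma=0$.

*Case 3: $J=n$, or $w_{\nu1}$ is known.* If $J=0$, every entry is known. Otherwise $w_\nu$ is known or next. The only possible late password is that of the right sibling, when $\nu$ ends in $0$. If it has positive weight, then $s_J<7.2$ by (P2). So $\varphi_J=1$, $L_J=2$, and $\sigma=Q$ locally.

We may therefore set all late passwords to zero and drop the terms containing late keys. This defines $f^{(k+1)}$. ∎

### D.5 Putting pieces together

**Proof of Theorem 4.** Fix the algorithm's random seed. Treat its output as a final query, and suppose there are at most $2^n$ queries in all.

Consider a simulated run in which query $t$ is answered using $f^{(t)}$, with gradient zero if $f^{(t)}$ is not differentiable there. In this run, query $t$ depends only on the first $t-1$ entries of the list. By concentration on the sphere, each later entry fails to be far with probability at most $2\mathrm e^{-cm}$.

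For $m=Cn$, a union bound over queries and entries gives a failure probability of at most $2^{2n+3}\mathrm e^{-cm}\le1/10$. Outside this event, Lemma 6 shows inductively that the simulated run is the real run. The list has at least $2^n$ entries, so its last entry is far at the output. By Lemma 5, the output has $\|\nabla f\|>c_0/n$.

Scale lengths by $D/400$, and scale values so that $f$ is $\ell$-smooth. The gradient bound becomes $c\ell D/n$, which exceeds $\epsilon$ for a suitable $n=\Theta(\ell D/\epsilon)$. The argument allowed arbitrary queries. So we may take $x_0$ to be the common minimizer from Lemma 4, which gives $\Delta=0$. ∎

**Proof of Corollary 1.** We perturb the unscaled instance. Let $S_0(x)$ be the sum $\sum_jW(t_j)L_j$ with every $\varphi_j$ replaced by zero, so that $S_0\le S$. For $0<\vartheta\le1$, define
$$\xi(x)=W(\tau+100)\big(1-W(S_0(x))\big),\qquad f_\vartheta=f-\vartheta\,\xi(x)\arctan(u-\tau).$$
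As in Lemma 4, the perturbation and its first two derivatives are $O(\vartheta)$.

If $\xi(x)=0$, then $\sigma$ does not depend on $y$, and $f_\vartheta(x,\cdot)$ is concave. If $\xi(x)>0$, then $f_\vartheta(x,\cdot)$ is a decreasing function of $u$, and its gradient is a strictly negative multiple of $\nabla_yu$. So $f_\vartheta$ satisfies Assumptions 1–3, with primal gap $O(\vartheta)$.

Let $\vartheta\to0$ with the number of queries fixed. In case a), the total variation distance between the noisy transcripts on $f_\vartheta$ and on $f$ tends to zero. In case b), the output on $f_\vartheta$ tends to the output on $f$. In both cases, Theorem 4 at accuracy $2\epsilon$ gives the claim. ∎
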